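\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\C}{\mathbb C}
\newcommand{\SI}{\mathbb S}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating the CP-Rank by the M-Rank\\ within a Subquadratic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the CP-rank of a fourth-order tensor can exceed the ranks of its square unfoldings. Jiang, Ma and Zhang proved that the symmetric CP-rank of an $n$-dimensional super-symmetric fourth-order tensor is at most $n^2$ times its M-rank. We lower this factor to $O(n^{1.72+\eps})$, and we obtain the same factor between the CP-rank and the M$^+$-rank of any $n\times n\times n\times n$ tensor. We also show that a fourth-order tensor of M$^+$-rank $r$ has CP-rank $O(r^{2.5625+\eps})$, whatever its dimensions; the previous bound was $r^4$. If one dimension is at most $r^{0.38}$, the exponent drops to $2+\eps$, and $2$ is optimal. The proofs reduce the decomposition of the tensor to rectangular matrix multiplication. Strassen's algorithm already suffices for a power saving.
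\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ourth-order} tensors describe data with four independent indices, such as a color video. Models for completing or denoising such data usually assume that the tensor is a short sum of simple terms \cite{KB09}. The basic measure of this length is the following.

\begin{definition}
The \emph{CP-rank} of $\F\in\C^{n_1\times n_2\times n_3\times n_4}$, written $\rank_{CP}(\F)$, is the least $t$ for which there are complex vectors with
\[
\F=\sum_{i=1}^t a^i\otimes b^i\otimes c^i\otimes d^i .
\]
\end{definition}

A tensor is \emph{super-symmetric} if its entries do not depend on the order of the indices. It is then natural to require the same of every summand \cite{CGLM08}.

\begin{definition}
The \emph{symmetric CP-rank} of a super-symmetric fourth-order tensor $\F$, written $\rank_{SCP}(\F)$, is the least $t$ for which $\F=\sum_{i=1}^t a^i\otimes a^i\otimes a^i\otimes a^i$ with complex vectors $a^i$.
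\end{definition}

Since the CP-rank is NP-hard to compute \cite{H90}, recovery models often replace it by a matrix rank. A \emph{square unfolding} of $\F$ is a matrix whose rows are indexed by two of the four indices and whose columns are indexed by the other two \cite{JMZ15,MHWG14}. Jiang, Ma and Zhang \cite{JMZ18} called the smallest and the largest rank of a square unfolding the M$^-$-rank and the M$^+$-rank. For a super-symmetric tensor the two agree, and their common value is the M-rank. For $n_1\le n_2\le n_3\le n_4$, they proved
\begin{equation}\label{old-asym}
\rank_{M^+}(\F)\le\rank_{CP}(\F)\le n_1n_3\,\rank_{M^-}(\F),
\end{equation}
and for super-symmetric $\F$ of dimension $n$, they proved
\begin{equation}\label{old-sym}
\rank_M(\F)\le\rank_{SCP}(\F)\le n^2\,\rank_M(\F).
\end{equation}

Thus the square unfoldings of an $n\times n\times n\times n$ tensor determine its CP-rank within a factor $n^2$. For a single unfolding this factor is sharp, because $I_n\otimes I_n$ has M$^-$-rank $1$ and CP-rank $n^2$ \cite{JMZ18}. However, the other two unfoldings of that tensor have rank $n^2$. The example therefore says nothing about \eqref{old-sym}, or about the gap between the CP-rank and the M$^+$-rank. The critical case arises when all three unfoldings have rank proportional to $n$. There \eqref{old-asym} and \eqref{old-sym} give only $O(n^3)$, a bound that every tensor of this size satisfies. We show that such tensors in fact have CP-rank $O(n^{2.5625+\eps})$.

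\subsection{Related Work}

Suppose that two different square unfoldings have ranks $p$ and $q$. Karam \cite[Example 2.3]{K23} showed that the CP-rank is then at most $p^2q^2$. To our knowledge, this estimate, \eqref{old-asym} and \eqref{old-sym} are the closest earlier results. His argument expands the tensor in a basis dual to a set of entries, and we use the same device.

Cadney, Huber, Linden and Winter \cite{CHLW14} conjectured that the third unfolding has rank at most $pq$. Song, Chen, Sun and Hu \cite{SCSH21} proved this by bringing a block matrix to a staircase form through successive generic choices. Lemmas \ref{lem:flag} and \ref{lem:split} below use the same kind of reduction. We derive them from a classical observation of Flanders \cite{F62}.

Fast matrix multiplication is known to bound the \emph{asymptotic} rank of arbitrary tensors; see Strassen \cite{S88} for order three and Brand et al.\ \cite{B26} for higher orders. Those results concern large Kronecker powers, whereas we decompose a single tensor. Our way of collecting many inner products into one matrix product is in the spirit of the baby-step giant-step method of Brent and Kung \cite{BK78}. The numerical exponents come from the rectangular bounds of Uzna\'nski \cite{U26}, which extend the bound $9/4$ for square matrices in \cite{O26}.

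\subsection{Our Contributions}

Let $r=\rank_{M^+}(\F)$ and $\eps>0$. First, we prove
\[
\rank_{CP}(\F)=O\big(n_1^{0.72+\eps}\sqrt{n_2n_3}\;r\big),
\]
and we replace $n^2$ in \eqref{old-sym} by $O(n^{1.72+\eps})$. Second, we bound both the CP-rank and the symmetric CP-rank by $O(r^{2.5625+\eps})$. Third, we obtain the optimal exponent $2$ in this dimension-free bound for the CP-rank when $n_1\le r^{0.38}$. These results are Theorems \ref{thm:asym} and \ref{thm:sym}. Finally, Theorem \ref{thm:elementary} improves Karam's bound $p^2q^2$ to $p^2q$, with no hidden constant.

{\bf Notation.} We identify $\F$ with the multilinear form $\F(x,y,z,w)=\sum\F_{ijk\ell}x_iy_jz_kw_\ell$, and a matrix $A$ with the bilinear form $A(x,y)=x^\top Ay$. A dot marks a free argument, so $\F(x,y,\cdot,\cdot)$ is a matrix. The vectors $e^i$ form the standard basis, and $\otimes$ is the outer product. We write $\SI^{n^4}$ for the space of super-symmetric $n\times n\times n\times n$ tensors. Logarithms have base $2$. The dimensions are assumed to be ordered only where this is stated.

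\section{M-Rank, Matrix Spaces and Matrix Multiplication}

This section develops the tools for our bounds. Its outcome is Theorem \ref{thm:transfer}, which turns a matrix multiplication algorithm into a CP-decomposition.

\subsection{The M-Rank of a Fourth-Order Tensor}

\begin{definition}
Let $r_{12}(\F)$ be the least $p$ such that
\[
\F(x,y,z,w)=\sum_{i=1}^p A^i(x,y)B^i(z,w)
\]
for some bilinear forms $A^i,B^i$. Define $r_{13}(\F)$ and $r_{14}(\F)$ by pairing $x$ with $z$ and with $w$, respectively. Then $\rank_{M^-}(\F)$ is the minimum of these three numbers, and $\rank_{M^+}(\F)$ is their maximum.
\end{definition}

These numbers are the ranks of the square unfoldings. In particular, the matrices $\F(x,y,\cdot,\cdot)$ span a space of dimension $r_{12}(\F)$, and so do the matrices $\F(\cdot,\cdot,z,w)$.

We use the following immediate facts throughout. Permuting the modes preserves the CP-rank and permutes $r_{12},r_{13},r_{14}$, and every ordering of these three numbers can be obtained in this way. Appending zero slices changes none of the ranks, and restricting an argument to a subspace increases none of them. If the domain of one argument is a direct sum of subspaces, the CP-rank is at most the sum of the CP-ranks of the corresponding restrictions. Expanding in the first three indices gives
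\begin{equation}\label{trivial}
\rank_{CP}(\F)\le n_1n_2n_3 .
\end{equation}

\subsection{Linear Spaces of Matrices}

We begin with the observation of Flanders \cite{F62}, and include its proof.

\begin{lemma}\label{lem:flanders}
Let $\Phi$ have maximal rank in a linear space $L$ of linear maps between two finite-dimensional complex vector spaces. Then $\Psi(\ker\Phi)\subseteq\im\Phi$ for every $\Psi\in L$.
\end{lemma}

\begin{IEEEproof}
Let $\Phi u^1,\dots,\Phi u^c$ be a basis of $\im\Phi$. Suppose that $\Phi u=0$ and $\Psi u\notin\im\Phi$. The vectors
\[
(\Phi+\lambda\Psi)u^1,\ \dots,\ (\Phi+\lambda\Psi)u^c,\ \Psi u
\]
are independent at $\lambda=0$, and hence for small $\lambda\ne0$. For such $\lambda$ we have $\Psi u=(\Phi+\lambda\Psi)(u/\lambda)$. Thus $\Phi+\lambda\Psi$ has rank greater than $c$, a contradiction.
\end{IEEEproof}

Applying this lemma repeatedly, we find test vectors that can be annihilated only by matrices of small rank.

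\begin{lemma}\label{lem:flag}
Let $V\subseteq\C^{s\times n}$ be a linear space of dimension at most $p$, where $p\ge1$. There are $y^1,\dots,y^p\in\C^n$ such that the spaces
\[
V_0=V,\qquad V_j=\{A\in V: Ay^1=\dots=Ay^j=0\}
\]
satisfy
\begin{equation}\label{flag}
\rank(A)<p/j\quad\text{for all }A\in V_j,\ 1\le j\le p .
\end{equation}
In particular, $V_p=\{0\}$.
\end{lemma}

\begin{IEEEproof}
Suppose that $V_{j-1}$ has been defined. The maps $\Theta_y:V_{j-1}\to\C^s$, $A\mapsto Ay$, form a linear space as $y$ varies. Choose $y^j$ so that $\Theta_{y^j}$ has maximal rank, say $c_j$. Its kernel is $V_j$, so $c_j=\dim V_{j-1}-\dim V_j$. By Lemma \ref{lem:flanders}, every $A\in V_j$ satisfies $Ay\in\im\Theta_{y^j}$ for all $y$. Hence $\rank(A)\le c_j$.

A nonzero $A\in V_j$ lies in each of $V_1,\dots,V_j$. Therefore
\[
j\,\rank(A)\le c_1+\dots+c_j=\dim V-\dim V_j<p .
\]
For $A=0$ the claim is clear.
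\end{IEEEproof}

The next lemma will allow us to remove the dimensions from our bounds.

\begin{lemma}\label{lem:split}
Let $\F\ne0$, $p=r_{12}(\F)$ and $q=r_{13}(\F)$. There are integers $1\le b\le p$ and $1\le c\le q$, and restrictions $\F',\F''$ of $\F$ to subspaces, such that:
\begin{itemize}
\item[(i)] $\rank_{CP}(\F)\le\rank_{CP}(\F')+\rank_{CP}(\F'')$;
\item[(ii)] the second dimension of $\F'$ is $b$, and the third dimension of $\F''$ is $c$;
\item[(iii)] $\rank_{CP}(\F')\le pbc$ and $r_{13}(\F'')\le q-c$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For $x\in\C^{n_1}$, consider the linear maps
\[
\Phi_x:y\mapsto\F(x,y,\cdot,\cdot),\qquad \Psi_x:z\mapsto\F(x,\cdot,z,\cdot).
\]
Let $b$ and $c$ be their maximal ranks over all $x$. Then $1\le b\le p$ and $1\le c\le q$. Each maximum is attained outside the zero set of a nonzero polynomial, so one vector $a$ attains both. Put $Y_0=\ker\Phi_a$ and $Z_0=\ker\Psi_a$, and choose complements $Y_1$ and $Z_1$. These have dimensions $b$ and $c$. Let $\F'$ be the restriction to $y\in Y_1$, and let $\F''$ be the restriction to $y\in Y_0$, $z\in Z_1$. This gives (ii).

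Let $y\in Y_0$ and let $x$ be arbitrary. By Lemma \ref{lem:flanders}, there is $y'$ with $\F(x,y,\cdot,\cdot)=\F(a,y',\cdot,\cdot)$. The right side vanishes whenever the third argument lies in $Z_0$. Hence the restriction of $\F$ to $y\in Y_0$, $z\in Z_0$ is zero, and (i) follows.

For (iii), choose a basis of the span of the matrices $\F'(x,y,\cdot,\cdot)$ from among these matrices. Expanding in it gives
\[
\F'(x,y,z,w)=\sum_{i=1}^{p'}A^i(x,y)\,\F(u^i,v^i,z,w),
\]
where $p'\le p$ and each $A^i$ is bilinear on $\C^{n_1}\times Y_1$. Thus $\rank(A^i)\le b$. The matrix $\F(u^i,v^i,\cdot,\cdot)$ has rank at most $c$, since its left kernel contains $\ker\Psi_{u^i}$. So $\rank_{CP}(\F')\le pbc$.

Finally, the forms $\F(x,\cdot,z,\cdot)$ span a space of dimension $q$. Restricting them to $y\in Y_0$ annihilates the $c$-dimensional subspace $\im\Psi_a$. Therefore $r_{13}(\F'')\le q-c$.
\end{IEEEproof}

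\subsection{From Matrix Multiplication to CP-Decomposition}

\begin{definition}
Let $R(s,m,\ell)$ be the least $R$ for which there are linear forms $f_\rho,g_\rho,h_\rho$ with
\begin{equation}\label{mm}
\sum_{i=1}^s\sum_{\nu=1}^m\sum_{j=1}^{\ell}\xi_{i\nu}\eta_{\nu j}\zeta_{ij}
=\sum_{\rho=1}^R f_\rho(\xi)g_\rho(\eta)h_\rho(\zeta).
\end{equation}
\end{definition}

This is the rank of multiplying an $s\times m$ matrix by an $m\times\ell$ matrix. It is symmetric in its three arguments \cite{BCS97}. If $m\le m'$ and $\ell\le\ell'$, a product of format $(s,m',\ell')$ can be cut into $\lceil m'/m\rceil\lceil\ell'/\ell\rceil$ block products of format at most $(s,m,\ell)$. Hence
\begin{equation}\label{blocks}
R(s,m',\ell')\le\frac{4m'\ell'}{m\ell}\,R(s,m,\ell).
\end{equation}

The following lemma is the main step. One unfolding expresses $\F$ through a rectangular grid of its slices. A second unfolding shows that this grid is a product of two matrices.

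\begin{lemma}\label{lem:key}
Let $\F\in\C^{s\times n_2\times n_3\times n_4}$, and let $p,q$ be positive integers with $r_{12}(\F)\le p$ and $r_{13}(\F)\le q$. Then
\[
\rank_{CP}(\F)\le\sum_{k=0}^{\lfloor\log s\rfloor}2^{k+1}R\big(s,q,\lceil p/2^k\rceil\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $V\subseteq\C^{s\times n_2}$ be the span of the matrices $\F(\cdot,\cdot,z,w)$. Then $\dim V\le p$. Take $y^j$ and $V_j$ from Lemma \ref{lem:flag}, and define linear functionals on $V$ by
\[
\phi_{ij}(A)=A(e^i,y^j),\qquad 1\le i\le s,\quad 1\le j\le p .
\]
They span the dual space $V^*$, because $V_p=\{0\}$. List them in order of increasing $j$, and keep each one that is not a linear combination of its predecessors. The kept functionals form a basis of $V^*$. Let the matrices $A^{ij}\in V$ form the dual basis, and set $A^{ij}=0$ for each discarded pair $(i,j)$.

Every $\phi_{i'j'}$ with $j'<j$ is a combination of kept functionals whose second index is less than $j$. All of these vanish on $A^{ij}$, so
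\begin{equation}\label{triangular}
A^{ij}\in V_{j-1}.
\end{equation}
Expanding $\F(\cdot,\cdot,z,w)\in V$ in the dual basis gives
\begin{equation}\label{expand}
\F(x,y,z,w)=\sum_{i=1}^s\sum_{j=1}^p A^{ij}(x,y)\,\F(e^i,y^j,z,w).
\end{equation}

We now group the terms according to $j$. Put $K=\lfloor\log s\rfloor$, $\ell_k=\lceil p/2^k\rceil$ for $0\le k\le K$, and $\ell_{K+1}=0$. For $0\le k\le K$ we have
\begin{equation}\label{layer}
\rank(A)<2^{k+1}\quad\text{for all }A\in V_{\ell_{k+1}} .
\end{equation}
For $k<K$ this follows from \eqref{flag}, and for $k=K$ it follows from $s<2^{K+1}$. Let $\F_k$ be the part of \eqref{expand} with $\ell_{k+1}<j\le\ell_k$. Then $\F=\F_0+\dots+\F_K$.

Since $r_{13}(\F)\le q$, there are bilinear forms $P^\nu,Q^\nu$ with
\[
\F(x,y,z,w)=\sum_{\nu=1}^q P^\nu(x,z)Q^\nu(y,w).
\]
Take an identity \eqref{mm} of format $(s,q,\ell_k)$ with $R(s,q,\ell_k)$ terms, and substitute
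\[
\xi_{i\nu}=P^\nu(e^i,z),\qquad \eta_{\nu j}=Q^\nu(y^j,w),
\]
\[
\zeta_{ij}=\begin{cases}A^{ij}(x,y),& j>\ell_{k+1},\\ 0,& j\le\ell_{k+1}.\end{cases}
\]
As $\sum_\nu\xi_{i\nu}\eta_{\nu j}=\F(e^i,y^j,z,w)$, the left side of \eqref{mm} becomes $\F_k$. On the right side, $f_\rho(\xi)$ becomes a linear form in $z$, and $g_\rho(\eta)$ becomes a linear form in $w$. By \eqref{triangular}, $h_\rho(\zeta)$ becomes a bilinear form in $(x,y)$ that belongs to the linear space $V_{\ell_{k+1}}$. Its rank is less than $2^{k+1}$ by \eqref{layer}. Therefore
\[
\rank_{CP}(\F_k)\le2^{k+1}R(s,q,\ell_k),
\]
and summing over $k$ proves the lemma.
\end{IEEEproof}

We can now treat tensors of any size.

\begin{theorem}\label{thm:transfer}
Let $\F\in\C^{n_1\times n_2\times n_3\times n_4}$. Let $p,q,s,m,\ell$ be positive integers with $r_{12}(\F)\le p$, $r_{13}(\F)\le q$ and
\[
s\le\min\{n_1,p\},\qquad m\le q,\qquad \ell\le\lceil p/s\rceil .
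\]
Then
\begin{equation}\label{transfer}
\rank_{CP}(\F)\le32\log(2s)\,n_1pq\,\frac{R(s,m,\ell)}{sm\ell}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Cut the first mode into $\lceil n_1/s\rceil\le2n_1/s$ blocks of dimension $s$, appending zero slices to the last block if necessary. Apply Lemma \ref{lem:key} to each block. For $2^k\le s\le p$ we have $\ell\le\lceil p/2^k\rceil\le2p/2^k$. So \eqref{blocks} gives
\[
2^{k+1}R\big(s,q,\lceil p/2^k\rceil\big)\le16\,pq\,\frac{R(s,m,\ell)}{m\ell}.
\]
There are at most $\log(2s)$ values of $k$, and \eqref{transfer} follows.
\end{IEEEproof}

The last factor in \eqref{transfer} is the saving of a fast algorithm over the schoolbook product. To estimate it, let $\omega(a,b,c)$ be the infimum of all $\tau$ such that $R(\lceil s^a\rceil,\lceil s^b\rceil,\lceil s^c\rceil)=O(s^\tau)$. The same exponent is obtained by counting arithmetic operations \cite{BCS97}. We quote the following result.

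\begin{theorem}[{Uzna\'nski \cite[Theorem 1.1]{U26}}]\label{thm:mm}
Let $a\ge b\ge c>0$. If $c\le ab/(a+b)$, then $\omega(a,b,c)=a+b$. Otherwise,
\[
\omega(a,b,c)\le\frac{a+b+c}{2}+\frac14\Big(\frac{ab}{c}+\frac{ac}{b}+\frac{bc}{a}\Big).
\]
\end{theorem}

From now on, $\beta=\omega(1,2,1)$ and $\varphi=(1+\sqrt5)/2$. We need two cases of Theorem \ref{thm:mm}:
\begin{equation}\label{exponents}
\beta\le25/8,\qquad \omega(1,\varphi+1,\varphi)=2\varphi+1 .
\end{equation}
The second uses $\varphi(\varphi+1)=2\varphi+1$. We also have $\beta\ge3$, because the forms $f_\rho$ in \eqref{mm} must span a space of dimension $sm$.

\section{Bounding the CP-Rank of a Fourth-Order Tensor by its M-Rank}

In this section we prove the bounds announced in the introduction. We treat general tensors first and super-symmetric tensors afterwards. In both cases we give examples that limit any further improvement.

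\subsection{Bounds for Asymmetric Tensors}

Our first bound does not use matrix multiplication.

\begin{theorem}\label{thm:elementary}
Every fourth-order tensor satisfies $\rank_{CP}(\F)\le r_{12}(\F)^2\,r_{13}(\F)$. Consequently,
\[
\rank_{CP}(\F)\le\rank_{M^-}(\F)^2\,\rank_{M^+}(\F).
\]
\end{theorem}

\begin{IEEEproof}
We use induction on $q=r_{13}(\F)$. If $q=0$, then $\F=0$. Otherwise, apply Lemma \ref{lem:split}. Since $r_{12}(\F'')\le p$ and $r_{13}(\F'')\le q-c<q$, we get
\[
\rank_{CP}(\F)\le pbc+p^2(q-c)\le p^2q .
\]
For the second claim, order the modes so that $r_{12}(\F)=\rank_{M^-}(\F)$.
\end{IEEEproof}

When the M$^-$-rank is $1$, this recovers the equality of the CP-rank and the M$^+$-rank shown in \cite{JMZ18}. When all dimensions and unfolding ranks are proportional to $n$, it still gives only $O(n^3)$. Our main theorem goes below this.

\begin{theorem}\label{thm:asym}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. Let $\F\in\C^{n_1\times n_2\times n_3\times n_4}$ with $n_1\le n_2\le n_3\le n_4$, and let $r=\rank_{M^+}(\F)$. Then:
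\begin{itemize}
\item[(i)] $r\le\rank_{CP}(\F)\le C_\eps\,n_1^{2-4/\beta+\eps}\sqrt{n_2n_3}\;r$;
\item[(ii)] $\rank_{CP}(\F)\le C_\eps\,r^{1+\beta/2+\eps}$;
\item[(iii)] if $n_1\le r^{0.38}$, then $\rank_{CP}(\F)\le C_\eps\,n_1^{\eps}\,r^2$.
\end{itemize}
Here $2-4/\beta\le0.72$ and $1+\beta/2\le2.5625$.
\end{theorem}

\begin{IEEEproof}
We may assume $r\ge1$. The lower bound in (i) is part of \eqref{old-asym}, and the numerical values follow from \eqref{exponents}.

Put $\gamma=\min\{\beta+\eps,4\}$, so that $3\le\beta<\gamma\le4$. There is a constant $D\ge1$, depending only on $\eps$, such that
\[
\log(2s)\,R(s,s^2,s)\le Ds^\gamma\quad\text{for all integers }s\ge1 .
\]
Let $\G$ be any fourth-order tensor with first dimension $N$ and M$^+$-rank at most $r$. Let $\sigma$ be a real number with $1\le\sigma\le\min\{N,\sqrt r\}$. Apply Theorem \ref{thm:transfer} with $p=q=r$, $s=\ell=\lfloor\sigma\rfloor$ and $m=s^2$. Since $s\ge\sigma/2$ and $0\le4-\gamma\le1$, we obtain
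\begin{equation}\label{master}
\rank_{CP}(\G)\le C\,N\,r^2\sigma^{\gamma-4},\qquad C=64D .
\end{equation}

To prove (i), we take $\G=\F$ and distinguish two cases. If $r\le n_1^{4/\gamma}$, then $\sigma=\sqrt r$ is allowed, and
\begin{align*}
\rank_{CP}(\F)&\le C\,n_1\,r^{\gamma/2-1}\,r\le C\,n_1\,n_1^{2-4/\gamma}\,r\\
&\le C\,n_1^{2-4/\gamma}\sqrt{n_2n_3}\;r .
\end{align*}
If $r>n_1^{4/\gamma}$, then $\sigma=n_1^{2/\gamma}$ is allowed, and \eqref{master} gives $\rank_{CP}(\F)\le Cn_1^{3-8/\gamma}r^2$. Multiplying this by \eqref{trivial} yields
\[
\rank_{CP}(\F)^2\le C\,n_1^{4-8/\gamma}\,n_2n_3\,r^2 .
\]
Taking square roots, we see that the bound of the first case holds here too. Since $4/\beta-4/\gamma\le\eps$, part (i) follows.

To prove (ii), take $\F'$ and $\F''$ from Lemma \ref{lem:split}. Each has M$^+$-rank at most $r$ and a mode of dimension at most $r$. Move that mode to the first position, and append zero slices until its dimension is $r$. Then \eqref{master} applies to each of the two tensors with $N=r$ and $\sigma=\sqrt r$. Hence
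\[
\rank_{CP}(\F)\le2C\,r^{1+\gamma/2}\le2C\,r^{1+\beta/2+\eps}.
\]

To prove (iii), set $s=n_1$, $m=\lceil s^{\varphi+1}\rceil$ and $\ell=\lceil s^\varphi\rceil$. As $0.38(\varphi+1)<1$, we have $s^{\varphi+1}\le r$. Thus $s\le r$, $m\le r$ and $\ell\le\lceil r/s\rceil$. Theorem \ref{thm:transfer} with $p=q=r$ gives
\[
\rank_{CP}(\F)\le32\log(2s)\,r^2\,\frac{R(s,m,\ell)}{s^{2\varphi+1}} .
\]
By \eqref{exponents}, the last fraction is $O(s^{\eps/2})$, which proves (iii).
\end{IEEEproof}

A standard parameter count gives lower bounds for comparison.

\begin{proposition}\label{prop:lower}
For $1\le p\le q$ there is $\F\in\C^{1\times p\times q\times q}$ with $\rank_{M^-}(\F)=p$, $\rank_{M^+}(\F)=q$ and $\rank_{CP}(\F)\ge pq/3$.
\end{proposition}

\begin{IEEEproof}
The tensors of this size with CP-rank at most $t$ form the image of a polynomial map in $t(p+2q)\le3tq$ variables. If $t<pq/3$, this number is less than $pq^2$, so they lie in a proper algebraic subset. The square unfoldings have sizes $p\times q^2$, $q\times pq$ and $q\times pq$, and each has full rank outside a proper algebraic subset. Any tensor outside these finitely many subsets has the required properties.
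\end{IEEEproof}

\begin{remark}
Take $p=q=r$ in Proposition \ref{prop:lower}, and append zero slices to reach any first dimension $n_1\le r$. The resulting tensor has CP-rank at least $r^2/3$. Hence Theorem \ref{thm:asym}(iii) is sharp up to the factor $O(n_1^\eps)$ throughout its range. The same tensor shows that, for fixed $n_1$ and $n_2=n_3$, the factor $\sqrt{n_2n_3}$ in (i) has the right order. Finally, the example $I_n\otimes I_n$ shows that the M$^+$-rank cannot be replaced by the M$^-$-rank in (i) or (ii).
\end{remark}

\subsection{Bounds for Super-Symmetric Tensors}

For a super-symmetric tensor, all square unfoldings coincide. Theorem \ref{thm:asym} therefore improves the exponent in \eqref{old-sym} under the same hypothesis.

\begin{theorem}\label{thm:sym}
For every $\eps>0$ there is a constant $C'_\eps$ such that every $\F\in\SI^{n^4}$ satisfies
\[
\rank_M(\F)\le\rank_{SCP}(\F)\le C'_\eps\,n^{1.72+\eps}\,\rank_M(\F)
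\]
and
\[
\rank_{SCP}(\F)\le C'_\eps\,\rank_M(\F)^{2.5625+\eps}.
\]
More precisely, $1.72$ and $2.5625$ may be replaced by $3-4/\beta$ and $1+\beta/2$.
\end{theorem}

\begin{IEEEproof}
The lower bound is part of \eqref{old-sym}. Let $t=\rank_{CP}(\F)$. The quartic $\F(x,x,x,x)$ is then a sum of $t$ products of four linear forms. To each product we apply the polarization identity
\[
192\,abcd=\sum_{\delta\in\{\pm1\}^3}\delta_1\delta_2\delta_3\,(a+\delta_1b+\delta_2c+\delta_3d)^4 .
\]
Over $\C$, the coefficients can be absorbed into the linear forms. So the quartic is a sum of $8t$ fourth powers. A super-symmetric tensor is determined by its quartic, and hence $\rank_{SCP}(\F)\le8t$. Parts (i) and (ii) of Theorem \ref{thm:asym} now give both upper bounds, with $C'_\eps=8C_\eps$.
\end{IEEEproof}

The two exponents cannot be lowered below $1$ and $2$, respectively.

\begin{proposition}\label{prop:symlower}
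For every $n\ge2$ there is $\F\in\SI^{n^4}$ with $\rank_M(\F)\le2(n-1)$ and
\[
\rank_{SCP}(\F)\ge\rank_{CP}(\F)\ge(n-1)^2/18 .
\]
\end{proposition}

\begin{IEEEproof}
Let $m=n-1$. The symmetric trilinear forms on $\C^m$ make up a space of dimension $\binom{m+2}{3}\ge m^3/6$. Sums of $t$ rank-one trilinear forms are parametrized polynomially by $3mt$ variables. Hence some symmetric trilinear form $\G$ needs at least $m^2/18$ rank-one terms. Write $x'$ for the first $m$ coordinates of $x\in\C^n$, and define
\begin{align*}
\F(x,y,z,w)={}&\G(x_ny'+y_nx',\,z',\,w')\\
&+\G(x',\,y',\,z_nw'+w_nz').
\end{align*}
This is the sum of the four terms in which one argument contributes its last coordinate and the other three are inserted into $\G$. So $\F$ is super-symmetric. Expanding the first summand in its first argument and the second summand in its last argument gives $r_{12}(\F)\le2m$. Setting $x=e^n$ and $y_n=z_n=w_n=0$ returns $\G$, so $\rank_{CP}(\F)\ge m^2/18$.
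\end{IEEEproof}

The power saving does not depend on the recent preprints \cite{O26,U26}. The proofs of Theorem \ref{thm:asym}(i), (ii) and Theorem \ref{thm:sym}, with exponents expressed in terms of $\beta$, use only $3\le\beta<4$. Since $R(s,s^2,s)\le s\,R(s,s,s)$, Strassen's algorithm \cite{S69} already gives $\beta\le1+\log7$. Table \ref{tab} lists the exponents obtained from several bounds on $\beta$.

\begin{table}[ht]
\caption{Exponents in Theorem \ref{thm:sym}, rounded upward}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Bound on $\beta$ & $3-4/\beta$ & $1+\beta/2$\\ \hline
Schoolbook & $4$ & $2$ & $3$\\ \hline
Strassen \cite{S69} & $3.8074$ & $1.950$ & $2.904$\\ \hline
Alman et al.\ \cite[Table 1]{A24} & $3.250035$ & $1.770$ & $2.626$\\ \hline
Uzna\'nski \cite{U26} & $3.125$ & $1.72$ & $2.5625$\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

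In this paper, we showed that the square unfoldings of an $n\times n\times n\times n$ tensor determine its CP-rank within a factor $O(n^{1.72+\eps})$, and likewise its symmetric CP-rank when the tensor is super-symmetric. The improvement is asymptotic. The constants inherited from fast matrix multiplication may be large, so \eqref{old-asym}, \eqref{old-sym} and Theorem \ref{thm:elementary} can be better for small tensors.

The exact exponents remain open in general. The best exponent of $n$ in \eqref{old-sym} lies between $1$ and $1.72$, and the best exponent of $r$ in the dimension-free bound lies between $2$ and $2.5625$. Even if $\beta=3$, our argument gives only $5/3$ and $5/2$. It would be interesting to know whether the bound $r^{2+\eps}$ of Theorem \ref{thm:asym}(iii) holds without any condition on the smallest dimension.

\begin{thebibliography}{99}

\bibitem{KB09} T.~G. Kolda and B.~W. Bader, ``Tensor decompositions and applications,'' \emph{SIAM Rev.}, vol.~51, pp.~455--500, 2009.

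\bibitem{CGLM08} P.~Comon, G.~Golub, L.-H. Lim, and B.~Mourrain, ``Symmetric tensors and symmetric tensor rank,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~30, pp.~1254--1279, 2008.

\bibitem{H90} J.~H{\aa}stad, ``Tensor rank is NP-complete,'' \emph{J. Algorithms}, vol.~11, pp.~644--654, 1990.

\bibitem{JMZ15} B.~Jiang, S.~Ma, and S.~Zhang, ``Tensor principal component analysis via convex optimization,'' \emph{Math. Program.}, vol.~150, pp.~423--457, 2015.

\bibitem{MHWG14} C.~Mu, B.~Huang, J.~Wright, and D.~Goldfarb, ``Square deal: Lower bounds and improved relaxations for tensor recovery,'' in \emph{Proc. ICML}, 2014.

\bibitem{JMZ18} B.~Jiang, S.~Ma, and S.~Zhang, ``Low-M-rank tensor completion and robust tensor PCA,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018; arXiv:1501.03689.

\bibitem{K23} T.~Karam, ``The interplay between bounded ranks of tensors arising from partitions,'' arXiv:2310.11356, 2023.

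\bibitem{CHLW14} J.~Cadney, M.~Huber, N.~Linden, and A.~Winter, ``Inequalities for the ranks of multipartite quantum states,'' \emph{Linear Algebra Appl.}, vol.~452, pp.~153--171, 2014.

\bibitem{SCSH21} Z.~Song, L.~Chen, Y.~Sun, and M.~Hu, ``A complete picture of the four-party linear inequalities in terms of the 0-entropy,'' arXiv:2105.07679, 2021.

\bibitem{F62} H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{J. London Math. Soc.}, vol.~37, pp.~10--16, 1962.

\bibitem{S88} V.~Strassen, ``The asymptotic spectrum of tensors,'' \emph{J. Reine Angew. Math.}, vol.~384, pp.~102--152, 1988.

\bibitem{B26} C.~Brand, R.~Curticapean, P.~Kaski, B.~Li, I.~Orzel, T.~Seppelt, and J.~Wang, ``Beyond bilinear complexity: What works and what breaks with many modes?'' arXiv:2602.11975, 2026.

\bibitem{BK78} R.~P. Brent and H.~T. Kung, ``Fast algorithms for manipulating formal power series,'' \emph{J. ACM}, vol.~25, pp.~581--595, 1978.

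\bibitem{U26} P.~Uzna\'nski, ``Rectangular matrix multiplication from polynomial products,'' arXiv:2610.10494, 2026.

\bibitem{O26} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, Oct. 2026.

\bibitem{BCS97} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{S69} V.~Strassen, ``Gaussian elimination is not optimal,'' \emph{Numer. Math.}, vol.~13, pp.~354--356, 1969.

\bibitem{A24} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou, ``More asymmetry yields faster matrix multiplication,'' arXiv:2404.16349.

\end{thebibliography}

\end{document}
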